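\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title[A counting proof of the quantum law of large numbers]{A counting proof of the quantum law of large numbers of Dzhenzher and Sakbaev}
\author{Claude}
\date{Autonomous unpublished manuscript}

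\begin{abstract}
Let $A_1, A_2, \ldots$ be i.i.d. weakly measurable, uniformly bounded random operators on $\ell_p$, where $1 \leq p \leq 2$.
A theorem of Dzhenzher and Sakbaev states that for $x \in \ell_p$ the vector $e^{A_1t/n} \ldots e^{A_nt/n}x$ tends to $e^{(\Expect A_1)t}x$ in probability in the $\ell_2$ norm, uniformly for $t$ in a segment.
We prove it by multiplying out the exponential series and counting the tuples of indices that contain a repetition.
The proof uses no product formula and no other law of large numbers, and it gives the optimal rate $n^{-1/2}$ in the root mean square.
\end{abstract}

\maketitle

\section{Introduction}

A quantum system whose generator is redrawn at random after each short time step evolves by a composition
\[
    W_n(t) := e^{A_1t/n} \ldots e^{A_nt/n}
\]
of random semigroups.
The law of large numbers (LLN) says that for large $n$ this composition is close to the semigroup of the mean generator.
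Random product formulas of this type go back to Kurtz \cite{Kurtz}; for the LLN in Hilbert spaces see \cite{S16, OSS19}.

Dzhenzher and Sakbaev \cite[Theorem~2.4]{DS24} gave the LLN for weakly measurable, uniformly bounded i.i.d. generators on $\ell_p$, $1 \leq p \leq 2$, with the error measured in $\ell_2$.
They define an operator variance through adjoint operators, prove a Chebyshev inequality for it, and bound the variance by expanding $W_n(t)$ around its mean.
The limit of the mean is then found by Chernoff's theorem.
Their Chebyshev inequality concerns one value of $t$, so uniformity in $t$ calls for a further argument.

Later the same authors obtained a strong LLN in uniformly smooth spaces \cite{DS25}.
Komagorov \cite{Kom} proved a strong LLN in the operator norm for Bochner integrable i.i.d. generators on any Banach space.
That proof combines Mourier's LLN for random vectors with an integral equation, integration by parts and Gr\"onwall's inequality; see also \cite{BFGY} for integration by parts in random unitary products.
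The result of \cite{Kom} does not contain that of \cite{DS24}, under whose assumptions norm convergence may fail (Example~\ref{ex:norm}).

The aim of this note is to prove the theorem of \cite{DS24} by one elementary count.
The coefficient of $t^m/m!$ in $(W_n(t) - e^{(\Expect A_1)t})x$ is an average of $n^m$ random vectors, indexed by $m$-tuples.
Two of these vectors are orthogonal in the mean unless their $2m$ indices contain a repetition, and the proportion of such pairs is at most $2m^2/n$.
It remains to sum over $m$.
The fluctuation, the limit of the mean and the supremum over $t$ are thus handled together.
No adjoint operators, martingales, integral equations, product formulas or earlier laws of large numbers are needed.

The ingredients have a history.
Using a second moment in $\ell_2$ for operators on $\ell_p$ is the idea of \cite{DS24}.
Matrix products $\prod_k (I + A_k/n)$ were analysed degree by degree by Emme and Hubert \cite{EH}, who use induction and Abel summation, and by Henriksen and Ward \cite{HW}, who use matrix concentration inequalities.
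Bounding a variance by counting overlapping tuples is the classical device of Hoeffding \cite{Hoe} for $U$-statistics.

In \S\ref{s:def} we fix the setting and state the main result (Theorem~\ref{t:main}), preceded by the only lemma it needs (Lemma~\ref{l:prod}).
The proof is in \S\ref{s:proof} and does not depend on the later sections.
In \S\ref{s:more} the same expansion gives almost sure convergence in $\ell_2$ and, for identically distributed generators, the convergence in probability in $\ell_p$ conjectured in \cite{DS24}.
The examples in \S\ref{s:exam} show the limits of these statements.

\section{Definitions and notation}
\label{s:def}

Fix a probability space $(\Omega, \mathcal{F}, \Pr)$ and $1 \leq p \leq 2$.
Scalars are real or complex.
We write $\norm{\cdot}_p$ for the norm of $\ell_p$ and for the operator norm of $\Lcal(\ell_p)$, and $\langle f, x\rangle$ for the value of $f \in \ell_p^*$ at $x$.
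Since $\norm{x}_2 \leq \norm{x}_p$, the inner product $(\cdot\,, \cdot)$ of $\ell_2$ is defined and continuous on $\ell_p$.
Let $e_1, e_2, \ldots$ be the standard basis, let $P_N$ be the projection onto the first $N$ coordinates, and let $[n] := \{1, \ldots, n\}$.

The next three notions are those of \cite{DS24}.
\begin{itemize}
    \item A map $A\colon \Omega \to \Lcal(\ell_p)$ is \emph{weakly measurable} if every function $\langle f, Ax\rangle$, where $f \in \ell_p^*$ and $x \in \ell_p$, is measurable.
    \item Its \emph{expected value} is the operator $\Expect A$ satisfying $\langle f, (\Expect A)x\rangle = \Expect\langle f, Ax\rangle$ for all such $f$ and $x$.
    \item Weakly measurable $A_1, A_2, \ldots$ are \emph{independent} if the scalar variables $\langle f_k, A_kx_k\rangle$, $k \geq 1$, are independent for every choice of $f_k \in \ell_p^*$ and $x_k \in \ell_p$.
\end{itemize}

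If $A$ is weakly measurable and $\norm{A}_p \leq \rho$, then $\Expect A$ exists and $\norm{\Expect A}_p \leq \rho$.
To see this, define $(\Expect A)x$ by its coordinates $\Expect (Ax)_r$.
Jensen's inequality gives $\norm{(\Expect A)x}_p^p \leq \Expect\norm{Ax}_p^p$, and Fubini's theorem gives the defining identity.

If a random vector $y \in \ell_p$ has measurable coordinates, then so does $Ay$, because $(Ay)_r = \sum_s (Ae_s)_r\, y_s$.
Hence all norms and inner products below are measurable.
So are the suprema over $t$, which by continuity may be taken over rational $t$.

\begin{lemma}[on products without repetitions]
\label{l:prod}
    Let $A_1, A_2, \ldots\colon \Omega \to \Lcal(\ell_p)$ be weakly measurable and independent, with $\norm{A_k}_p \leq \rho$ and $\Expect A_k = M$ for all $k$.
    If $a, b \geq 0$ and the indices $k_1, \ldots, k_a, l_1, \ldots, l_b$ are pairwise distinct, then for all $u, v \in \ell_p$
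    \[
        \Expect\, (A_{k_1} \ldots A_{k_a}u,\ A_{l_1} \ldots A_{l_b}v) = (M^au, M^bv).
    \]
\end{lemma}

\begin{proof}
    First replace each $A_k$ by $P_NA_kP_N$, and $M$ by $P_NMP_N$.
    The inner product on the left becomes a finite linear combination of products of matrix entries or their conjugates, with one entry from each of the $a+b$ operators.
    These entries are independent, so taking the expectation replaces each of them by the corresponding entry of $M$.
    This gives the right side.

    Now let $N \to \infty$.
    The truncated operators have norm at most $\rho$ and converge strongly to the original ones, so their products also converge strongly.
    The bounded convergence theorem finishes the proof.
\end{proof}

\begin{theorem}[proved in \S\ref{s:proof}]
\label{t:main}
    Let $1 \leq p \leq 2$.
    Let $A_1, A_2, \ldots\colon \Omega \to \Lcal(\ell_p)$ be weakly measurable and independent, with $\norm{A_k}_p \leq \rho$ and $\Expect A_k = M$ for all $k$.
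    For $x \in \ell_p$ and $T > 0$ put
    \[
        D_n := \sup_{t \in [0,T]} \norm{\bigl(e^{A_1t/n} \ldots e^{A_nt/n} - e^{Mt}\bigr)x}_2.
    \]
    Then for every $n \geq 1$
    \begin{equation}
    \label{eq:main}
        \Expect D_n^2 \leq \frac{8\rho^2T^2e^{2\rho T}}{n}\norm{x}_p^2.
    \end{equation}
    In particular, $\Pr\{D_n > \varepsilon\} \to 0$ as $n \to \infty$ for every $\varepsilon > 0$.
\end{theorem}

In \cite[Theorem~2.4]{DS24} the $A_k$ are independent copies of one operator $A$ with $\norm{A}_p \leq \rho$.
Then $\Expect A_k = \Expect A$, and $\norm{A_k}_p \leq \rho$ for all $k$ outside a null set, which we discard.
So that theorem is a special case of the last sentence of Theorem~\ref{t:main}.

\section{Proof of Theorem~\ref{t:main}}
\label{s:proof}

For a tuple $\bi = (i_1, \ldots, i_m) \in [n]^m$ let $A_\bi$ be the product of $A_{i_1}, \ldots, A_{i_m}$ arranged in nondecreasing order of indices.
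For example, $A_{(3,1,3)} = A_1A_3^2$.
The empty product is $I$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
    If $m_1 + \ldots + m_n = m$, then exactly $m!/(m_1! \ldots m_n!)$ tuples in $[n]^m$ contain each index $k$ with multiplicity $m_k$.
    So multiplying the $n$ absolutely convergent exponential series gives
    \begin{equation}
    \label{eq:series}
        W_n(t) = \sum_{m_1, \ldots, m_n \geq 0} \frac{(A_1t/n)^{m_1}}{m_1!} \ldots \frac{(A_nt/n)^{m_n}}{m_n!}
        = \sum_{m=0}^\infty \frac{t^m}{m!} \cdot \frac{1}{n^m}\sum_{\bi \in [n]^m} A_\bi.
    \end{equation}
    Subtracting the series of $e^{Mt}$, we get
    \begin{equation}
    \label{eq:sup}
        D_n \leq \sum_{m=1}^\infty \frac{T^m}{m!}\norm{Z_m}_2,
        \quad\text{where}\quad
        Z_m := \frac{1}{n^m}\sum_{\bi \in [n]^m} (A_\bi x - M^mx).
    \end{equation}

    Consider the sum
    \[
        \Expect\norm{Z_m}_2^2 = \frac{1}{n^{2m}}\sum_{\bi, \bj \in [n]^m} \Expect\,(A_\bi x - M^mx,\ A_\bj x - M^mx).
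    \]
    If the $2m$ entries of $\bi$ and $\bj$ are pairwise distinct, the summand is zero.
    Indeed, it expands into four terms with signs $+,-,-,+$, and each of them equals $(M^mx, M^mx)$ by Lemma~\ref{l:prod}.
    In every other pair $(\bi, \bj)$ some two of the $2m$ entries coincide, so there are at most $\binom{2m}{2}n^{2m-1} \leq 2m^2n^{2m-1}$ such pairs.
    Since $\norm{\cdot}_2 \leq \norm{\cdot}_p$ on vectors, each summand has modulus at most $(2\rho^m\norm{x}_p)^2$.
    Hence
    \[
        \Expect\norm{Z_m}_2^2 \leq \frac{8m^2\rho^{2m}}{n}\norm{x}_p^2.
    \]

    By \eqref{eq:sup} and the triangle inequality in $L_2(\Omega)$,
    \[
        \sqrt{\Expect D_n^2} \leq \sqrt{\frac{8}{n}}\,\norm{x}_p\sum_{m=1}^\infty \frac{m(\rho T)^m}{m!}
        = \sqrt{\frac{8}{n}}\,\rho Te^{\rho T}\norm{x}_p.
    \]
    This is \eqref{eq:main}.
    Finally, $\Pr\{D_n > \varepsilon\} \leq \varepsilon^{-2}\Expect D_n^2$ by Markov's inequality.
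\end{proof}

\section{Stronger modes of convergence}
\label{s:more}

\begin{proposition}
\label{p:as}
    In the setting of Theorem~\ref{t:main}, $D_n \to 0$ almost surely.
\end{proposition}

\begin{proof}
    By \eqref{eq:main} we have $\Expect\sum_k D_{k^2}^2 < \infty$, so $D_{k^2} \to 0$ almost surely.
    Given $n$, put $\nu := \lfloor\sqrt{n}\rfloor^2$.
    The proportion of tuples in $[n]^m$ lying outside $[\nu]^m$ is $1 - (\nu/n)^m \leq m(1 - \nu/n)$.
    So the averages of $A_\bi$ over these two sets differ in norm by at most $2\rho^m m(1 - \nu/n)$.
    Now \eqref{eq:series} gives
    \[
        \abs{D_n - D_\nu} \leq 2\rho Te^{\rho T}(1 - \nu/n)\norm{x}_p \xrightarrow[n \to \infty]{} 0. \qedhere
    \]
\end{proof}

By Markov's inequality, the next theorem implies \cite[Conjecture~2.5]{DS24}, including the case $p = 1$.
For uniformly smooth spaces, and for Bochner measurable generators, convergence in the norm of the underlying space was obtained earlier in \cite{DS25} and \cite{Kom}, respectively.

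\begin{theorem}
\label{t:lp}
    In the setting of Theorem~\ref{t:main}, suppose also that the $A_k$ are identically distributed.
    Then
    \[
        \Expect\sup_{t \in [0,T]}\norm{\bigl(W_n(t) - e^{Mt}\bigr)x}_p \xrightarrow[n \to \infty]{} 0.
    \]
\end{theorem}

\begin{proof}
    Put $Q_N := I - P_N$ and
    \[
        \tau_m(N) := \sup_{k_1, \ldots, k_m \geq 1}\Expect\norm{Q_NA_{k_1} \ldots A_{k_m}x}_p \leq \rho^m\norm{x}_p.
    \]
    We show by induction on $m$ that $\tau_m(N) \to 0$ as $N \to \infty$.
    For $m = 0$ this says that $\norm{Q_Nx}_p \to 0$.
    For $m \geq 1$ write the vector $y := A_{k_2} \ldots A_{k_m}x$ as $\sum_{r \leq L} y_re_r + Q_Ly$ and apply $Q_NA_{k_1}$ to it.
    Since $\abs{y_r} \leq \rho^{m-1}\norm{x}_p$ and $A_{k_1}e_r$ is distributed as $A_1e_r$,
    \[
        \tau_m(N) \leq \rho^{m-1}\norm{x}_p\sum_{r=1}^L \Expect\norm{Q_NA_1e_r}_p + \rho\,\tau_{m-1}(L).
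    \]
    The finite sum tends to zero as $N \to \infty$ by bounded convergence.
    Letting then $L \to \infty$ completes the induction.

    For any $z \in \ell_p$ we have $\norm{z}_p \leq \sqrt{N}\norm{z}_2 + \norm{Q_Nz}_p$.
    So by \eqref{eq:series} the expectation in the theorem is at most
    \[
        \sqrt{N}\,\Expect D_n + \sum_{m=0}^\infty \frac{T^m}{m!}\bigl(\tau_m(N) + \norm{Q_NM^mx}_p\bigr).
    \]
    For fixed $N$ the first term tends to zero as $n \to \infty$ by \eqref{eq:main}.
    The series does not depend on $n$, and it tends to zero as $N \to \infty$ by dominated convergence.
\end{proof}

\section{Examples}
\label{s:exam}

Below, $\xi_k$ and $\xi_{k,r}$ are independent signs, each equal to $\pm 1$ with probability $1/2$.

\begin{example}
\label{ex:norm}
    Define i.i.d. diagonal operators by $A_ke_r := \xi_{k,r}e_r$.
    Then $\rho = 1$, $M = 0$ and $W_n(t)e_r = e^{tS_r/n}e_r$, where $S_r := \xi_{1,r} + \ldots + \xi_{n,r}$.
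    Take $x = e_1$.
    The inequality $\abs{e^u - 1} \geq \max(u, 0)$ and the symmetry of $S_1$ give
    \[
        \Expect D_n^2 \geq \frac{1}{2}\Expect\left(\frac{TS_1}{n}\right)^2 = \frac{T^2}{2n}.
    \]
    So the order $1/n$ in \eqref{eq:main} cannot be improved.

    Also, almost surely for each $n$ there is an $r$ with $S_r = n$.
    Hence $\norm{W_n(t) - I}_p \geq e^t - 1$, and for $t > 0$ there is no convergence in the operator norm.
\end{example}

\begin{example}
    Let $p = 1$ and $A_kx := \xi_kx_1e_{k+1}$.
    These operators are independent, with $\rho = 1$ and $M = 0$.
    All products $A_kA_l$ vanish, so
    \[
        (W_n(t) - I)e_1 = \frac{t}{n}\sum_{k=1}^n \xi_ke_{k+1}.
    \]
    This vector has norm $t/\sqrt{n}$ in $\ell_2$ and norm $t$ in $\ell_1$.
    Thus a common mean, which is enough for Theorem~\ref{t:main}, is not enough for Theorem~\ref{t:lp}.
\end{example}

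\begin{example}
    Independence in the sense of \S\ref{s:def} is weaker than independence of the whole matrices.
    Let $R_1, R_2, \ldots$ be independent uniform rotations of the plane.
    Let $J$ be independent of them and equal to the identity or to a fixed reflection, each with probability $1/2$.
    On the real $\ell_p$ let $A_k$ act as $R_kJ$ on the first two coordinates and as zero on the others.

    Given $J$, the vectors $A_kx_k$ are independent and uniform on circles of radii $\norm{P_2x_k}_2$.
    This conditional law does not depend on $J$, so the $A_k$ are independent in the sense of \S\ref{s:def}.
    Yet all the blocks $R_kJ$ have the same random determinant.
    Theorem~\ref{t:main} covers such sequences, because independence is used only for products in which no operator occurs twice.
\end{example}

\end{document}
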